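\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\K}{\mathfrak K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\by}{\bar y}

\title{Time-consistent pension policy\\ when the sustainability constraint can bind}
\author{Claude}
\date{Autonomous unpublished manuscript}

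\begin{document}
\maketitle

\begin{abstract}
Hillairet, Kaaka\"i and Mrad derived the optimal investment and pension policy of a pay-as-you-go scheme under a forward utility, in an incomplete Brownian market. Their hypotheses force the lower bound on the buffer fund to be a buffer fund itself, and the optimal fund never reaches it. We treat an arbitrary It\^o lower bound. The fund utility is a nonnegative concave It\^o field of class $C^2$, whose marginal utility at the bound may be finite or infinite and is continuous in time. In this class, we prove that local consistency from every date and fund level is equivalent to the HJB stochastic PDE together with three explicit boundary conditions. The optimal policy is then unique and is given in feedback form, with no Lipschitz or growth bound on the characteristics. We also determine the lower bounds that admit such a criterion for some pensioners' utility. For a separable class of preferences we find all consistent criteria, and the optimal fund is an explicit function of a reflected process.
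\end{abstract}

\section*{Introduction}

A pay-as-you-go (PAYG) scheme that guarantees a minimal pension needs a reserve to absorb demographic shocks, and a rule limiting how far this reserve may fall. Hillairet, Kaaka\"i and Mrad \cite{HKM} model the reserve as a buffer fund invested in an incomplete market and kept above a stochastic bound, which we call the \emph{floor}. Since the scheme has no terminal date, their social planner uses a forward dynamic utility in the sense of Musiela and Zariphopoulou \cite{MZ}.

Their main result \cite[Theorem 3.5]{HKM} is a verification theorem. The fund utility is assumed to be of class $C^{3,\delta}$, to have infinite marginal utility at the floor (the Inada condition), to satisfy growth bounds \cite[Assumptions 2.6 and 2.8]{HKM}, and to solve an HJB stochastic PDE. The natural feedback policy is then optimal, and the fund stays strictly above the floor. These hypotheses restrict the floor severely: it must itself be a buffer fund paying the minimal pension \cite[Theorem 3.3]{HKM}. A ban on borrowing, for instance, is covered only when contributions equal minimal pensions at almost all times. Other floors have to be replaced by higher ones \cite[Remark 3.4]{HKM}, which changes the planner's problem.

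This paper treats floors that the optimal fund can reach and leave. It makes two contributions.

First, we turn the verification theorem into a characterization that applies to every It\^o floor (Theorem \ref{th:main}). We work with nonnegative concave It\^o fields of class $C^2$, whose marginal utility at the floor is continuous in time with values in $]0,\infty]$. Consistency is understood in the local martingale sense, from every date and fund level. It holds \emph{if and only if} the HJB equation holds together with three boundary conditions:
\begin{itemize}
\item the volatility of the floor can be hedged;
\item the pension chosen at the floor can be paid without crossing it;
\item the gain from risk taking vanishes near the floor, in a time-integrated sense.
\end{itemize}
The closed-loop equation then has a unique admissible strong solution, although its coefficients are random and only continuous in the state, and this solution gives the unique optimal policy (Theorem \ref{th:policy}). Under the Inada condition the boundary conditions are automatic. This recovers Theorems 3.3 and 3.5 of \cite{HKM}, with optimality in the local sense, without their growth bounds (Corollary \ref{cor:inada}).

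Second, we show that the new regime occurs for every floor that can be respected from all states. A floor admits a criterion of the above class, for some pensioners' utility, exactly when its volatility can be hedged and its drift is at most that of a fund paying the minimal pension (Corollary \ref{cor:floors}). The gap between the two drifts may depend arbitrarily on unhedgeable demographic risk. For a separable class of preferences adapted to the floor, we find all consistent criteria and their optimal policies (Theorem \ref{th:sep}). We do not claim existence for an arbitrary prescribed pensioners' utility.

The method of \cite{HKM} comes from El Karoui and Mrad \cite{EKM} and El Karoui, Hillairet and Mrad \cite{EKHM}. One solves an SDE for the marginal utility, using bounds on the characteristics, and inverts. Bensaid, Matoussi and Zariphopoulou \cite{BMZ} recently extended it to recursive forward utilities, for strictly positive wealth. Liang, Sun and Zariphopoulou \cite{LSZ} treat forward criteria with a random endowment, for utilities on the whole real line. These works do not deal with a floor that the optimal wealth reaches and leaves. In the backward setting, such floors were studied by He and Pag\`es \cite{HP}, El Karoui and Jeanblanc \cite{EKJ} and, in incomplete markets, Mostovyi and S\^irbu \cite{MS}. The nonincreasing multiplier in Theorem \ref{th:policy} is the forward counterpart of theirs. For Markovian control problems, boundary conditions for state constraints go back to Soner \cite{So}; see Bouchard and Nutz \cite{BN}, and Bayraktar, Ding and Ekren \cite{BDE} for a reduction to an equation on the boundary. Those results concern viscosity solutions of deterministic PDEs. We know of no earlier necessary and sufficient boundary condition for a forward utility with such a floor.

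Our proofs never differentiate the HJB equation. We build almost optimal feedbacks that respect the floor, and show that they converge by comparing two of them with their midpoint, a device familiar from convex duality \cite{KS}. The boundary conditions are shown to be necessary by computing the drift of the utility along the floor in two ways.

Section \ref{sec:model} recalls the model and Section \ref{sec:crit} the decision criterion. Section \ref{sec:opt} states the main results and then proves them. Section \ref{sec:sep} solves the separable case.

\section{The model}\label{sec:model}

We use the model of \cite[Section 1]{HKM}. The filtration $(\mathcal F_t)$ is the augmented filtration of a multidimensional Brownian motion $W$. All processes and random fields are progressively measurable. ``Locally integrable'' means almost surely integrable on bounded time intervals, and ``a.e.'' refers to $dt\otimes d\Pb$. We write $\mathcal E$ for the stochastic exponential and set $0\cdot\infty=0$.

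\subsection{Pension system}

Workers contribute at the aggregate rate $C_t$, and the guaranteed pensions add up to $P^{min}_t>0$. Both rates are integrals over a random age distribution. We only use that they are locally integrable, and they may depend on every component of $W$. The planner multiplies all guaranteed pensions by a common factor $\rho_t$, subject to the \emph{adequacy constraint} $\rho_t\ge1$.

\subsection{Buffer fund}

\paragraph{Financial market} The volatility vectors of the risky assets span a subspace $\cR_t\ne\{0\}$. Superscripts $\cR$ and $\perp$ denote the projections on $\cR_t$ and on its orthogonal complement. The short rate is $r$ and the risk premium is $\eta\in\cR$, with $|r|+\|\eta\|^2$ locally integrable. Set
\[
S^0_t=e^{\int_0^tr_sds},\qquad Z=\mathcal E\Big(-\int\eta\cdot dW\Big).
\]
With the portfolio $\pi\in\cR$, the fund follows
\[
dF_t=(r_tF_t+C_t-\rho_tP^{min}_t)\,dt+\pi_t\cdot(dW_t+\eta_tdt).
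\]
The \emph{sustainability constraint} is $F\ge\K$, where the floor is an It\^o process $d\K_t=\mu^\K_tdt+\delta^\K_t\cdot dW_t$.

\paragraph{The cushion} We measure everything from the floor, in discounted units:
\[
G=\frac{F-\K}{S^0},\qquad h=\frac{\pi-\delta^\K}{S^0},\qquad c=\frac{(\rho-1)P^{min}}{S^0}.
\]
The floor then enters only through its \emph{slack} $a$ and its unhedgeable volatility $\chi$,
\[
a=\frac{r\K+C-P^{min}+\delta^\K\cdot\eta-\mu^\K}{S^0},\qquad \chi=\frac{\delta^{\K,\perp}}{S^0},
\]
and the cushion $G$ satisfies
\begin{equation}\label{eq:G}
dG_t=(a_t-c_t)\,dt+h_t\cdot(dW_t+\eta_tdt),\qquad h^\perp=-\chi,\quad c\ge0 .
\end{equation}

\begin{Definition}
An \emph{initial condition} is a pair $(\sigma,x)$, where $\sigma$ is a bounded stopping time and $x\ge0$. A \emph{strategy} is a pair $(h,c)$ with $h^\perp=-\chi$, $c\ge0$ and $\|h\|^2+c$ locally integrable. It is \emph{admissible} from $(\sigma,x)$ if the solution of \eqref{eq:G} with $G_\sigma=x$ stays nonnegative. The floor is \emph{viable} if $\chi=0$ and $a\ge0$ a.e.
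\end{Definition}

The floor is a buffer fund paying the minimal pension exactly when $\chi=0$ and $a=0$. Viability is much weaker. An absolutely continuous debt ceiling $\K=-D$ is viable when $P^{min}-C\le\dot D-rD$, and it is a buffer fund only in the case of equality.

\section{The social planner's decision criterion}\label{sec:crit}

\subsection{Buffer fund and pensioners' utilities}

Let $\mathcal U(t,z)$, $z\ge\K_t$, be the utility of the fund, and $\mathcal V(t,\rho)$ the aggregate utility of the pensioners. In the new variables they become
\[
U(t,x)=\mathcal U(t,\K_t+S^0_tx),\qquad V(t,c)=\mathcal V(t,1+S^0_tc/P_t^{min}),\qquad x,c\ge0.
\]
For $y>0$, set $\tilde U(t,y)=\sup_{x\ge0}(U(t,x)-xy)$ and $\tilde V(t,y)=\sup_{c\ge0}(V(t,c)-cy)$. The next two assumptions are in force throughout.

\begin{Assumption}\label{as:V}
$V(t,\cdot)$ is nonnegative, continuous, nondecreasing and concave on $[0,\infty[$. For each $y>0$, the supremum defining $\tilde V(t,y)$ is attained at a unique point $I(t,y)$, and $\tilde V(\cdot,y)$ is locally integrable.
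\end{Assumption}

The convex function $\tilde V(t,\cdot)$ is then of class $C^1$, with derivative $-I(t,\cdot)$. Moreover
\begin{equation}\label{eq:Vbounds}
0\le V(t,c)\le\tilde V(t,1)+c,\qquad I(t,y)\le\tfrac2y\,\tilde V(t,y/2).
\end{equation}
Hence $I(t,\infty)=0$ and $\tilde V(t,\infty)=V(t,0)$ as limits.

\begin{Assumption}\label{as:U}
Almost surely:
\begin{enumerate}
\item[(a)] $U$ is nonnegative and continuous in $(t,x)\in[0,\infty[^2$. For $x>0$, $U_x$ and $U_{xx}$ exist and are continuous in $(t,x)$, with $U_x>0>U_{xx}$ and $U_x(t,\infty)=0$.
\item[(b)] For $x>0$, $dU(t,x)=\beta(t,x)dt+\gamma(t,x)\cdot dW_t$, where $\beta(t,\cdot)$ is continuous and $\gamma(t,\cdot)$ is of class $C^1$. The supremum of $|\beta|+\|\gamma\|^2+\|\gamma_x\|^2$ over any compact subset of $]0,\infty[$ is locally integrable.
\item[(c)] The marginal utility at the floor, $\by_t=U_x(t,0):=\lim_{x\downarrow0}U_x(t,x)$, is continuous in $t$ with values in $]0,\infty]$.
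\end{enumerate}
\end{Assumption}

Condition (b) is what the It\^o--Ventzel formula needs, and imposes no bound as $x$ tends to $0$ or $\infty$. Condition (c) holds trivially in \cite{HKM}, where $\by\equiv\infty$. By Dini's theorem, $U_x$ is continuous from $[0,\infty[^2$ to $]0,\infty]$, and $U_x(t,x)\to0$ as $x\to\infty$, uniformly on bounded time intervals.

\subsection{Consistency property}

The \emph{preference process} of a strategy that is admissible from $(\sigma,x)$ is
\[
J_t=U(t,G_t)+\int_\sigma^tV(s,c_s)\,ds,\qquad t\ge\sigma .
\]
It is finite by \eqref{eq:Vbounds}. A process $X$ defined after $\sigma$ is called a local (super)martingale if $X_{\cdot\vee\sigma}-X_\sigma$ is one.

\begin{Definition}\label{def:cons}
The pair $(U,V)$ is \emph{locally consistent} if, for every initial condition,
\begin{enumerate}
\item[(i)] $J$ is a local supermartingale for every admissible strategy;
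\item[(ii)] $J$ is a local martingale for some admissible strategy, called \emph{optimal}.
\end{enumerate}
\end{Definition}

This differs from \cite[Definition 2.7]{HKM} in two ways. We allow every starting date, and we ask for a local martingale, as in \cite{Ka,BMZ}. The second change cannot be avoided, even under the hypotheses of \cite{HKM} (Example \ref{ex:sqrt}).

\section{Optimal PAYG pension policies}\label{sec:opt}

\subsection{Consistency SPDE}

Under Assumption \ref{as:U}, the It\^o--Ventzel formula applies on any stochastic interval on which $G>0$; use \cite[Theorem 3.1]{Kr} after a cutoff in $x$. It gives
\begin{equation}\label{eq:IV}
dJ_t=\cD(t,G_t,h_t,c_t)\,dt+\big(\gamma(t,G_t)+U_x(t,G_t)h_t\big)\cdot dW_t,
\end{equation}
where, with the argument $(t,x)$ omitted,
\[
\cD(t,x,h,c)=\beta+U_x\,(a_t-c+h\cdot\eta_t)+\gamma_x\cdot h+\tfrac12U_{xx}\|h\|^2+V(t,c).
\]
For $x>0$, the maximum of $\cD$ over $h^\perp=-\chi_t$ and $c\ge0$ is attained at
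\begin{equation}\label{eq:feedback}
h^*(t,x)=-\chi_t-\frac{\gamma_x^\cR+U_x\eta_t}{U_{xx}},\qquad c^*(t,x)=I(t,U_x(t,x)).
\end{equation}
At the floor we set $h^*(t,0)=-\chi_t$ and $c^*(t,0)=I(t,\by_t)$. The function $c^*(t,\cdot)$ is continuous and nondecreasing on $[0,\infty[$, and $c^*(\cdot,x)$ is locally integrable by \eqref{eq:Vbounds}. Define
\[
q(t,x)=\frac{\|\gamma_x^\cR+U_x\eta_t\|^2}{2|U_{xx}|},\qquad H(t,y)=\tilde V(t,y)+a_ty .
\]
The term $q$ is the gain from taking risk beyond the hedge of the floor. Completing the square, we get $\cD=\cD^*-\ell$ with
\begin{align*}
\cD^*(t,x)&=\beta+H(t,U_x)+q-\gamma_x\cdot\chi_t+\tfrac12U_{xx}\|\chi_t\|^2,\\
\ell(t,x,h,c)&=\tfrac12|U_{xx}|\,\|h-h^*\|^2+\tilde V(t,U_x)+cU_x-V(t,c)\ \ge0 .
\end{align*}
The consistency SPDE is the drift condition
\begin{equation}\label{HJB}
\text{a.e.,}\qquad \cD^*(t,x)=0\quad\text{for all }x>0. \tag{HJB}
\end{equation}
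It says that the maximal drift of $J$ is zero, and is the HJB constraint of \cite{HKM} in our variables. It implies the integrability required in Assumption \ref{as:V}. Indeed, it makes $\tilde V(\cdot,U_x(\cdot,x))$ locally integrable, and $U_x(\cdot,x)\le y$ on $[0,T]$ for $x$ large.

\subsection{Main results}

\begin{Theorem}\label{th:main}
Under Assumptions \ref{as:V} and \ref{as:U}, the pair $(U,V)$ is locally consistent if and only if \eqref{HJB} and the following boundary conditions hold:
\begin{enumerate}
\item[\rm(B1)] $\chi=0$ a.e.;
\item[\rm(B2)] $c^*(t,0)\le a_t$ a.e.;
\item[\rm(B3)] for every $T$, $\int_0^Tq(t,x)\,dt\to0$ in probability as $x\downarrow0$.
\end{enumerate}
In that case the floor is viable, the process
\begin{equation}\label{eq:bdry}
U(t,0)+\int_0^tH(s,\by_s)\,ds
\end{equation}
is a local martingale, and
\begin{equation}\label{eq:price}
\E\int_0^\infty a_t\,\by_t\,dt\le U(0,0).
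\end{equation}
\end{Theorem}

Inequality \eqref{eq:price} explains the restriction on the floor found in \cite{HKM}. Slack is worth $\by_t$ per unit, and its total worth is finite. A floor can therefore have slack only where the Inada condition fails.

\begin{Theorem}\label{th:policy}
Let $(U,V)$ satisfy the equivalent conditions of Theorem \ref{th:main}.
\begin{enumerate}
\item[\rm(i)] For every initial condition $(\sigma,x)$, the equation
\begin{equation}\label{eq:loop}
dG_t=\big(a_t-c^*(t,G_t)\big)dt+h^*(t,G_t)\cdot(dW_t+\eta_tdt),\qquad G_\sigma=x,
\end{equation}
has exactly one nonnegative adapted solution $G^*$. The unique optimal policy is
\[
\pi^*_t=\delta^\K_t+S^0_t\,h^*(t,G^*_t),\qquad \rho^*_t=1+S^0_t\,c^*(t,G^*_t)/P^{min}_t .
\]
\item[\rm(ii)] There are stopping times $T_n\uparrow\infty$, depending neither on the strategy nor on the initial condition, with the following property. For $x\ge0$ and stopping times $\sigma\le\tau\le T_n$, every strategy admissible from $(\sigma,x)$ satisfies $\E[J_\tau\mid\mathcal F_\sigma]\le U(\sigma,x)$, with equality for the optimal one.
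\item[\rm(iii)] Let $\sigma=0$ and $U_x(0,x)<\infty$. Then
\[
U_x(t,G^*_t)=U_x(0,x)\,\mathcal E\Big(\int(\nu-\eta)\cdot dW\Big)_t\,e^{-A_t},
\]
where $\nu\in\cR^\perp$, and $A$ is continuous, null at $0$, nondecreasing, and increases only on $\{G^*=0\}$.
\end{enumerate}
\end{Theorem}

The situation of \cite{HKM} is the following special case.

\begin{Corollary}\label{cor:inada}
Suppose that $\by\equiv\infty$. Then $(U,V)$ is locally consistent if and only if \eqref{HJB} holds. In that case the floor is a buffer fund paying the minimal pension, and an optimal fund that starts above it never reaches it.
\end{Corollary}

\begin{Example}\label{ex:sqrt}
Let $a=0$, $\chi=0$, $b\ge0$, and $\Lambda=\mathcal E(\int(\nu-\eta)\cdot dW)$ with $\nu\in\cR^\perp$. Take
\[
U(t,x)=\Lambda_te^{-t}\sqrt{x+b},\qquad V(t,c)=\Lambda_te^{-t}\sqrt{2c}.
\]
Then $q=0$, $h^*=0$, $c^*=2(x+b)$, and \eqref{HJB} holds. If $b>0$, (B2) is the only condition that fails. If $b=0$, the pair is locally consistent, and the optimal preference process is
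\[
J_t=\sqrt x\,\Big(\Lambda_te^{-2t}+2\int_0^t\Lambda_se^{-2s}ds\Big).
\]
For $x>0$, it is not a martingale when $\Lambda$ is a strict local martingale. With $r=0$, $\K=0$ and $C=P^{min}=1$, this case meets the hypotheses of \cite[Theorem 3.5]{HKM}. Optimality must therefore be read in the local sense there too.
\end{Example}

Remark \ref{rk:B3} gives an example where only (B3) fails.

\begin{Corollary}\label{cor:floors}
An It\^o floor admits a locally consistent pair $(U,V)$ satisfying Assumptions \ref{as:V} and \ref{as:U} if and only if it is viable.
\end{Corollary}

\begin{proof}
Viability is necessary by Theorem \ref{th:main}. For the converse, use Example \ref{ex:sqrt} with $b=0$ if $a=0$ a.e., and Example \ref{ex:exp} otherwise.
\end{proof}

\subsection{Preliminary lemmas}

We use three standard facts on continuous processes \cite{RY}.
\begin{enumerate}
\item[(F1)] If $Q$ is adapted, has integrable variation, and $\E[Q_\tau-Q_\sigma]\ge0$ for all bounded stopping times $\sigma\le\tau$, then $Q$ is nondecreasing. Indeed, it is a submartingale whose martingale part has finite variation.
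\item[(F2)] Local martingales null at $0$ are closed under uniform convergence on compacts in probability (ucp). They tend to $0$ ucp if and only if their brackets do.
\item[(F3)] If $X\ge0$ is a semimartingale, then $\int\one_{\{X=0\}}d\langle X\rangle=0$, and $\int\one_{\{X=0\}}dX$ is nondecreasing by Tanaka's formula.
\end{enumerate}
For $X$ continuous and adapted, the set $\{X>0\}$ is covered by the stochastic intervals $[s,\inf\{t\ge s:X_t\le1/k\}[$, with $s$ rational and $k\ge1$. A statement on finite variation parts that holds on these intervals therefore holds on $\{X>0\}$.

The first lemma is a form of Lenglart's inequality \cite{Le}.

\begin{Lemma}\label{lem:max}
Let $X\ge0$ and $L$ be continuous and adapted on $[\sigma,\tau]$, with $L$ nondecreasing, $L_\sigma=0$, and $X-L$ a local supermartingale. For $\alpha,b>0$,
\[
\Pb\Big(\sup_{[\sigma,\tau]}X>\alpha\Big)\le\frac b\alpha+\Pb(X_\sigma+L_\tau>b).
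\]
\end{Lemma}

\begin{proof}
Work on $\{X_\sigma\le b\}$, and stop at $\tau$ or when $X_\sigma+L$ first exceeds $b$. The stopped process $X+b-X_\sigma-L$ is a nonnegative supermartingale that starts at $b$ and dominates $X$. Apply the maximal inequality.
\end{proof}

By It\^o's formula, for every strategy,
\begin{equation}\label{eq:budget}
M_t=Z_tG_t+\int_\sigma^tZ_s(c_s-a_s)\,ds\quad\text{is a local martingale.}
\end{equation}
Lemma \ref{lem:max} applies to $X=ZG$ and $L=\int Z|a|\,ds$. Hence, on bounded time intervals, \emph{cushions with bounded initial values are uniformly bounded in probability as long as they remain nonnegative}.

\begin{Lemma}\label{lem:loc}
There are bounded stopping times $T_n\uparrow\infty$ such that $Z$, $\int_0^\cdot|a_s|ds$ and, for each $y>0$,
\[
\Phi_t(y)=\sup_{s\le t}\tilde U(s,yZ_s)+\int_0^t\tilde V(s,yZ_s)\,ds
\]
are bounded on $[0,T_n]$ by constants, which may depend on $n$ and $y$.
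\end{Lemma}

\begin{proof}
On a bounded time interval, the supremum defining $\tilde U(s,yZ_s)$ can be restricted, pathwise, to a compact set. So $\Phi(y)$ is finite and continuous. It is nonincreasing in $y$. Choose constants $N_{n,k}>\Phi_0(1/k)$, increasing in $n$, such that $\Pb(\Phi_n(1/k)\ge N_{n,k})\le2^{-n-k}$. The stopping times
\[
T_n'=n\wedge\inf_{k\ge1}\,\inf\{t:\Phi_t(1/k)\ge N_{n,k}\}
\]
increase and satisfy $\Pb(T'_n<n)\le2^{-n}$. Let $T_n$ be the minimum of $T_n'$ and of the first time at which $Z+\int|a|\,ds$ reaches $n+1$.
\end{proof}

\begin{Lemma}\label{lem:freeze}
Let $\phi(t,x')$ be a random field, continuous in $x'>0$, and fix $x>0$. Suppose that for each bounded stopping time $\sigma$ there is a continuous process $G$ with $G_\sigma=x$ such that, almost surely, $\phi(t,G_t)\le0$ for almost every $t$ in a right neighbourhood of $\sigma$. Then $\phi(t,x)\le0$ a.e.
\end{Lemma}

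\begin{proof}
For $\eps<x$, let $\phi_\eps(t)=\min_{|x'-x|\le\eps}\phi(t,x')$ and
\[
\sigma=T\wedge\inf\Big\{t:\int_0^t\one_{\{\phi_\eps(s)>0\}}ds>0\Big\}.
\]
On $\{\sigma<T\}$, every right neighbourhood of $\sigma$ meets $\{\phi_\eps>0\}$ in a set of positive measure. But $\phi_\eps(t)\le\phi(t,G_t)\le0$ for almost every $t>\sigma$ close to $\sigma$. So $\sigma=T$ almost surely. Let $T\to\infty$ and $\eps\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}: necessity}

Assume that $(U,V)$ is locally consistent.

\paragraph{Step 1: the floor is viable} Fix an integer $k\ge0$. Set $\nu=k\chi/\|\chi\|$, with $\nu=0$ where $\chi=0$, and
\[
Y=\mathcal E\Big(\int(\nu-\eta)\cdot dW\Big),\qquad Q_t=\int_0^tY_s(a_s-k\|\chi_s\|)\,ds .
\]
Let $\theta$ be a bounded stopping time up to which the variation of $Q$ is bounded, and let $\sigma\le\tau\le\theta$ be stopping times. Take an admissible strategy from $(\sigma,0)$. Since $h\cdot\nu=-k\|\chi\|$, the process $YG+\int_\sigma^\cdot Yc\,ds-(Q-Q_\sigma)$ is a local martingale. It is null at $\sigma$ and bounded below up to $\theta$, so it is a supermartingale. Thus $\E[Q_\tau-Q_\sigma]\ge0$. By (F1), $a\ge k\|\chi\|$ a.e. As $k$ is arbitrary, $\chi=0$ and $a\ge0$.

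\paragraph{Step 2: the HJB equation} Fix $x>0$. From $(\sigma,x)$, use the controls $(h^*(t,x),c^*(t,x))$ until the cushion leaves $]x/2,2x[$, and $(0,0)$ afterwards. This strategy is admissible by Step 1, so the drift in \eqref{eq:IV} is nonpositive. Lemma \ref{lem:freeze}, with $\phi(t,x')=\cD(t,x',h^*(t,x),c^*(t,x))$, gives $\cD^*(t,x)\le0$ a.e.

Along an optimal strategy from $(\sigma,x)$, we have $\cD^*\ge\cD=0$ as long as $G>0$. Lemma \ref{lem:freeze}, with $\phi=-\cD^*$, gives $\cD^*(t,x)\ge0$ a.e. Taking $x$ rational and using continuity, we obtain \eqref{HJB}. It now reads
\[
\beta=-H(t,U_x)-q,\qquad\text{with } H\ge0 \text{ and } q\ge0.
\]

\paragraph{Step 3: a lower bound for the compensator at the floor} The strategy $(0,a)$ keeps the cushion at $0$, and $V\ge0$. So $U(\cdot,0)$ is a continuous local supermartingale. Let $B$ be the continuous nondecreasing process, null at $0$, such that $U(\cdot,0)+B$ is a local martingale.

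In Steps 3 to 6, $\theta=T_n$ is given by Lemma \ref{lem:loc}, and $\sigma\le\tau\le\theta$ are stopping times. For $x\le1$, $U(t,x)\le\tilde U(t,Z_t)+Z_t$ is bounded on $[0,\theta]$. Hence $B_\theta$ is integrable, and bounded convergence gives
\begin{equation}\label{eq:Blim}
\E[B_\tau-B_\sigma]=\lim_{x\downarrow0}\E[U(\sigma,x)-U(\tau,x)]=\lim_{x\downarrow0}\E\int_\sigma^\tau\big[H(t,U_x(t,x))+q(t,x)\big]dt .
\end{equation}
As $x\downarrow0$, $H(t,U_x(t,x))\to H(t,\by_t)$, where $H(t,\infty)=V(t,0)+a_t\cdot\infty$. Fatou's lemma and (F1) give
\begin{equation}\label{eq:lower}
dB_t\ge H(t,\by_t)\,dt,\qquad \E\int_0^\theta H(t,\by_t)\,dt\le\E B_\theta\le U(0,0).
\end{equation}
Since $a\by\le H(\cdot,\by)$, letting $n\to\infty$ proves \eqref{eq:price}.

\paragraph{Step 4: an upper bound} For $y>0$, let $R^y_t=\tilde U(t,yZ_t)-U(t,0)\ge0$. By concavity, $R^y_t=0$ whenever $\by_t\le yZ_t$. By continuity of $U(t,\cdot)$ at $0$, $R^y_t\downarrow0$ as $y\to\infty$.

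Take an optimal strategy from $(\sigma,0)$, and let $M$ be as in \eqref{eq:budget}. By the definition of the conjugates,
\[
J_t-yM_t\le\tilde U(t,yZ_t)+\int_\sigma^tH(s,yZ_s)\,ds .
\]
The left side is a local martingale starting from $U(\sigma,0)$. It is bounded above on $[\sigma,\theta]$, so it is a submartingale there. Taking expectations on $\{\sigma<\tau\}\in\mathcal F_\sigma$, we get
\begin{equation}\label{eq:upper}
\E[B_\tau-B_\sigma]\le\E\Big[\one_{\{\sigma<\tau\}}R^y_\tau+\int_\sigma^\tau H(s,yZ_s)\,ds\Big].
\end{equation}

\paragraph{Step 5: the set $\{\by<\infty\}$} For rationals $s\ge0$ and $y>0$, let $\varsigma=\inf\{t\ge s:\by_t\ge yZ_t\}$. Suppose that $s\wedge\theta\le\sigma\le\tau\le\varsigma\wedge\theta$. By continuity of $\by$, we have $R^y_\tau=0$ on $\{\sigma<\tau\}$. So \eqref{eq:upper} and (F1) give $dB_t\le H(t,yZ_t)dt$ on $[s\wedge\theta,\varsigma\wedge\theta]$. Varying $s$ and $n$, the same inequality holds on the open set $\{\by<yZ\}$.

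These open sets cover $\{\by<\infty\}$. Thus $B$ is absolutely continuous on $\{\by<\infty\}$. By \eqref{eq:lower} and the continuity of $H(t,\cdot)$, its density $\dot B$ satisfies
\[
H(t,\by_t)\le\dot B_t\le\inf_{y'\ge\by_t}H(t,y')\qquad\text{a.e. on }\{\by<\infty\}.
\]
It follows that $\dot B_t=H(t,\by_t)$, and that $\partial_yH(t,\by_t)=a_t-c^*(t,0)\ge0$. On $\{\by=\infty\}$ we have $c^*(t,0)=0\le a_t$. This proves (B2).

\paragraph{Step 6: the set $\{\by=\infty\}$} Fix $y\ge1$. Let $\tau_0=0$ and
\[
\sigma_j=\theta\wedge\inf\{t\ge\tau_{j-1}:\by_t=\infty\},\qquad
\tau_j=\theta\wedge\inf\{t\ge\sigma_j:\by_t\le yZ_t\}.
\]
The sets $\{\by=\infty\}$ and $\{\by\le yZ\}$ are closed and disjoint, so $\sigma_j=\theta$ for $j$ large. The disjoint intervals $[\sigma_j,\tau_j[$ cover $\{\by=\infty\}\cap[0,\theta[$ and lie in $\{\by>yZ\}$. Moreover $R^y_{\tau_j}=0$ unless $\tau_j=\theta$, and at most one index has $\sigma_j<\tau_j=\theta$. Summing \eqref{eq:upper} over $j$ yields
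\[
\E\int_0^\theta\one_{\{\by_t=\infty\}}dB_t\le\E R^y_\theta+\E\int_0^\theta\one_{\{\by_t>yZ_t\}}H(t,yZ_t)\,dt .
\]
Let $y\to\infty$. The first term on the right tends to $0$, since $R^1_\theta$ is bounded. The last integrand tends to $\one_{\{\by_t=\infty\}}H(t,\infty)$. It is dominated by $\tilde V(t,Z_t)+H(t,\by_t)$, which is integrable by \eqref{eq:lower}. Comparing the limit with \eqref{eq:lower}, we find $dB_t=H(t,\by_t)dt$ on $\{\by=\infty\}$ as well.

So $B=\int H(t,\by_t)dt$, and \eqref{eq:bdry} is a local martingale. Finally, \eqref{eq:Blim} and Fatou's lemma give
\[
\limsup_{x\downarrow0}\E\int_0^\theta q(t,x)\,dt\le\E B_\theta-\E\int_0^\theta H(t,\by_t)\,dt=0 .
\]
Since $\theta=T_n\uparrow\infty$, this proves (B3).\qed

\subsection{Proof of Theorem \ref{th:main}: sufficiency}\label{sec:suff}

To lighten the notation we start at $\sigma=0$. We never use that $\mathcal F_0$ is trivial, so the general case follows by a time shift. Steps 1 to 3 use only \eqref{HJB}. By \eqref{eq:IV}, as long as $G>0$,
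\begin{equation}\label{eq:loss}
J+L\ \text{ is a local martingale, where }\ L_t=\int_0^t\ell(s,G_s,h_s,c_s)\,ds .
\end{equation}

\paragraph{Step 1: the supermartingale property} Let $(h,c)$ be admissible from $x$, and let $\eps\in]0,1]$. Started from $x+\eps$, the same strategy has cushion $G+\eps>0$. Its preference process $J^\eps$ is a local supermartingale by \eqref{eq:loss}. We have $0\le J^\eps\le J^1$, and $J^\eps\downarrow J$ as $\eps\downarrow0$. Stopping when $J^1$ reaches a given level and using bounded convergence, we obtain Definition \ref{def:cons}(i).

\paragraph{Step 2: almost optimal strategies converge} For $x>0$, set
\[
e(t,x,h,c)=\ell(t,x,h,c)+|c-c^*(t,x)| .
\]
This function is continuous in $(x,h,c)$, convex in $(h,c)$, and zero at $(h^*,c^*)(t,x)$.

\begin{Proposition}\label{prop:limit}
Assume \eqref{HJB}. Let $(h^n,c^n)$ be strategies whose cushions $G^n$ start at $x_n\to x$ and are positive up to stopping times $\tau_n$. Suppose that, for every $T$,
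\[
\Pb(\tau_n\le T)\to0\qquad\text{and}\qquad\int_0^{T\wedge\tau_n}e(t,G^n_t,h^n_t,c^n_t)\,dt\to0\ \text{ in probability.}
\]
Then there is an optimal strategy from $x$, and it satisfies $c_t=c^*(t,G_t)$.
\end{Proposition}

\begin{proof}
Let $\bar J$ be the preference process of the average of the strategies $n$ and $k$. On $[0,T\wedge\tau_n\wedge\tau_k]$, set $\Delta=\bar J-\frac12(J^n+J^k)$. By concavity of $V$ and $U$,
\[
\Delta_t\ge U\Big(t,\frac{G^n_t+G^k_t}2\Big)-\frac{U(t,G^n_t)+U(t,G^k_t)}2\ge0 .
\]
By \eqref{eq:loss}, $\Delta-\frac12(L^n+L^k)$ is a local supermartingale. Also $\Delta_0\to0$ as $n,k\to\infty$. Lemma \ref{lem:max} shows that $\sup\Delta\to0$ in probability.

By continuity and strict concavity, the minimum of $U(t,\frac{z+z'}2)-\frac12U(t,z)-\frac12U(t,z')$ over $t\le T$ and $z,z'\in[0,N]$ with $|z-z'|\ge\eps$ is almost surely positive. The cushions are bounded in probability by \eqref{eq:budget}. Hence $(G^n)$ is Cauchy for ucp convergence. Its limit $G$ is continuous, adapted and nonnegative.

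Set $c_t=c^*(t,G_t)$. The function $c^*(t,\cdot)$ is continuous and nondecreasing on $[0,\infty[$, and $c^*(\cdot,N)$ is locally integrable. By dominated convergence and the hypothesis on $e$, $\int_0^T|c^n-c|\,dt\to0$ in probability. By \eqref{eq:G}, the integrals $\int h^n\cdot(dW+\eta\,dt)$ then converge ucp. Stop when $Z$ reaches a given level. Under the equivalent probability with density $Z$, the stopped integrals are local martingales. By (F2), $\int_0^T\|h^n-h^k\|^2dt\to0$ in probability. So $h^n$ converges in this sense to some $h$ with $h^\perp=-\chi$, and $G$ is the cushion of the admissible strategy $(h,c)$.

Finally, $\int_0^T|V(t,c^n_t)-V(t,c_t)|\,dt\to0$ in probability. This follows from \eqref{eq:Vbounds} and Vitali's theorem, applied along almost surely convergent subsequences. Thus the local martingales $J^n+L^n$, stopped at $\tau_n$, converge ucp to $J$. By (F2), $J$ is a local martingale.
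\end{proof}

\paragraph{Step 3: Lipschitz feedbacks} Let $\eps=1/n$ with $n\ge2$, and let $(h^0,c^0)$ be a strategy, to be chosen below. Divide $[\eps,n]$ into $N$ equal intervals. Let $(\hat h,\hat c)(t,\cdot)$ be equal to $(h^0_t,c^0_t)$ on $]-\infty,\eps]$, and to $(h^*,c^*)(t,\cdot)$ at the other nodes. Take it affine between nodes and constant after $n$.

With this feedback, the coefficients of \eqref{eq:G} are bounded and Lipschitz in the state. The bounds and Lipschitz constants are locally integrable processes for the drift, and locally square integrable processes for the volatility. Such an equation has a unique global strong solution \cite[Theorem 3.1.1]{PR}.

Let $e^N_t=\sup_{z\in[\eps,n]}e(t,z,\hat h(t,z),\hat c(t,z))$. By convexity, the error at a point $z$ is at most the larger of the errors at $z$ of the controls used at the two neighbouring nodes. By uniform continuity,
\[
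\limsup_{N\to\infty}e^N_t\le e(t,\eps,h^0_t,c^0_t).
\]
By Assumptions \ref{as:V} and \ref{as:U}, the $e^N$ are dominated by a locally integrable process. We can therefore fix $N=N(n)$ such that
\begin{equation}\label{eq:mesh}
\Pb\Big(\int_0^n\big(e^N_t-e(t,\eps,h^0_t,c^0_t)\big)^+dt>\frac1n\Big)\le\frac1n .
\end{equation}

\paragraph{Step 4: use of the boundary conditions} Assume now (B1)--(B3), so that $\chi=0$ and $a\ge0$. Choose
\[
h^0_t=0,\qquad c^0_t=c^*(t,\eps)\wedge a_t ,
\]
and start the cushion $G^n$ at $x\vee\eps$. Below $\eps$ its volatility is zero and its drift is nonnegative, so $G^n\ge\eps$ at all times. Let $\tau_n$ be the first time at which $G^n\ge n$. Since cushions are bounded in probability, $\Pb(\tau_n\le T)\to0$. Next,
\[
e(t,\eps,h^0_t,c^0_t)\le q(t,\eps)+\big[V(t,c^*(t,\eps))-V(t,c^0_t)\big]+\big(c^*(t,\eps)-a_t\big)^+ .
\]
By (B2), the last two terms tend to $0$ a.e. as $\eps\downarrow0$. Their sum is dominated by $V(t,c^*(t,1))+c^*(t,1)$. The time integral of the first term tends to $0$ in probability by (B3). In view of \eqref{eq:mesh}, Proposition \ref{prop:limit} applies and provides an optimal strategy.\qed

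\subsection{Proof of Theorem \ref{th:policy}}

\paragraph{(i) The optimal policy} Take two optimal strategies, and form $\Delta$ as in Proposition \ref{prop:limit}. It is a nonnegative local supermartingale starting from $0$, so it vanishes. By strict concavity the two cushions coincide, and then so do the strategies, by \eqref{eq:G}.

The optimal strategy has $c_t=c^*(t,G_t)$ by Proposition \ref{prop:limit}. On $\{G>0\}$, \eqref{eq:loss} forces $\ell=0$, hence $h_t=h^*(t,G_t)$. On $\{G=0\}$, (F3) gives $h=0$ a.e. So its cushion solves \eqref{eq:loop}.

Conversely, let $G\ge0$ solve \eqref{eq:loop}. It suffices to show that the associated admissible strategy is optimal. Its preference process is a local martingale minus a continuous nondecreasing process $\Gamma$. By \eqref{eq:loss}, $d\Gamma$ is carried by $\{G=0\}$. For rational $y>0$, set
\[
X_t=U(t,G_t)-U(t,0)-yG_t .
\]
This is a semimartingale, because \eqref{eq:bdry} is a local martingale. On $\{G=0\}$, its finite variation part is
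\[
-d\Gamma_t+\big[H(t,\by_t)-V(t,c^*(t,0))-y(a_t-c^*(t,0))\big]dt=-d\Gamma_t+(\by_t-y)\big(a_t-c^*(t,0)\big)dt .
\]
Here we used that $a_t=c^*(t,0)=0$ a.e. on $\{\by=\infty\}$, by \eqref{eq:price}.

On the open set $\{t:U_x(t,G_t)>y\}$, concavity shows that $X\ge0$, with equality exactly when $G=0$. By (F3),
\[
d\Gamma_t\le(\by_t-y)\big(a_t-c^*(t,0)\big)dt\qquad\text{on }\{G=0,\ \by>y\}.
\]
Since $y$ is an arbitrary positive rational, $\Gamma$ is absolutely continuous. Letting $y\uparrow\by_t$ shows that its density is zero. So the strategy is optimal.

\paragraph{(ii) Localization} Take $T_n$ from Lemma \ref{lem:loc}, and set $N_t=Z_tG_t+\int_\sigma^tZ_sc_s\,ds\ge0$. By \eqref{eq:budget}, there is a constant $k$ such that $\E N_\tau\le k$ for all stopping times $\tau\in[\sigma,T_n]$. For every $y>0$,
\[
0\le J_\tau\le\Phi_{T_n}(y)+yN_\tau,\qquad\text{hence}\qquad\E\big(J_\tau-\|\Phi_{T_n}(y)\|_\infty\big)^+\le yk .
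\]
As $y$ is arbitrary, the variables $J_\tau$ are uniformly integrable. So $J$ is a supermartingale on $[\sigma,T_n]$, and a martingale there for the optimal strategy.

\paragraph{(iii) The marginal utility} Let $Y_t=U_x(t,G^*_t)$. For a bounded process $k\in\cR$, let $X=\mathcal E(\int k\cdot(dW+\eta\,dt))$. Then $G^*+\eps X$ is the cushion of an admissible strategy with the same pensions. Hence
\[
\eps^{-1}\big[U(t,G^*_t+\eps X_t)-U(t,G^*_t)\big]
\]
is a nonnegative supermartingale, with initial value at most $Y_0$. It increases to $Y_tX_t$ as $\eps\downarrow0$. By the maximal inequality, $Y$ is finite at all times. By monotone convergence, $YX$ is a continuous supermartingale.

Taking $k=0$ and using martingale representation, we can write $dY=Y(\psi\cdot dW-dA)$ with $A$ continuous and nondecreasing. For general $k$ we obtain $k\cdot(\psi+\eta)\,dt\le dA$. Since $k$ can be arbitrarily large, $\psi^\cR=-\eta$.

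Finally, consider a stochastic interval on which $G^*\ge2\delta>0$. For $\eps<\delta$, \eqref{eq:loss} shows that $\eps^{-1}[U(t,G^*_t)-U(t,G^*_t-\eps)]$ is a local submartingale there. It lies between $0$ and the continuous process $U_x(t,\delta)$, and tends to $Y_t$. So $Y$ is a local submartingale on this interval, and $A$ is constant on it.\qed

\subsection{Proof of Corollary \ref{cor:inada}}

Assume \eqref{HJB} and $\by\equiv\infty$, with no condition on the floor. Steps 1 to 3 of Section \ref{sec:suff} apply, and we again take $\sigma=0$. We must produce optimal strategies.

Let $x>0$ and take $n$ large. In Step 3, choose $(h^0_t,c^0_t)=(h^*,c^*)(t,\eps)$, so that $e(t,\eps,h^0_t,c^0_t)=0$. Start $G^n$ at $x$, and let $\tau_n$ be its exit time from $]1/n,n[$. On $[0,\tau_n]$, set
\[
X^n_t=n\big[U(t,G^n_t+1/n)-U(t,G^n_t)\big]\ge U_x(t,G^n_t+1/n).
\]
By \eqref{eq:loss}, $X^n-nL^n$ is a local supermartingale. Moreover $X^n_0\le U_x(0,x)$, and $\Pb(nL^n_{n\wedge\tau_n}>1)\le1/n$ by \eqref{eq:mesh}. By Lemma \ref{lem:max}, $\sup_{t\le T\wedge\tau_n}X^n_t$ is bounded in probability.

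If $G^n$ exits at $1/n$ before $T$, this supremum is at least $\min_{t\le T}U_x(t,2/n)$, which tends to $\infty$ by Dini's theorem. So such an exit has vanishing probability. The same is true of an exit at $n$, since cushions are bounded in probability. Proposition \ref{prop:limit} now gives an optimal strategy from $x$, with cushion $G$.

The processes $n[U(t,G_t+1/n)-U(t,G_t)]$ are nonnegative local supermartingales, start below $U_x(0,x)$, and increase to $U_x(t,G_t)$. By Lemma \ref{lem:max}, $U_x(t,G_t)$ is finite at all times, that is, $G>0$. By \eqref{eq:loss}, the error $e$ vanishes along this strategy. Applying Proposition \ref{prop:limit} to the optimal strategies from $1/n$, with $\tau_n=\infty$, gives an optimal strategy from $0$.

So $(U,V)$ is locally consistent. Theorem \ref{th:main} gives $\chi=0$, $a\ge0$ and \eqref{eq:price}, hence $a=0$. The converse implication is part of Theorem \ref{th:main}.\qed

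\section{Application to separable utilities}\label{sec:sep}

In this section the floor is viable and its slack $a$ is not a.e.\ zero. We make no other assumption on $a$, $r$ or $\eta$.

Fix constants $\lambda,\kappa>0$ and set $m=1+2\lambda/\kappa^2$. Choose $\vartheta\in\cR$ with $\|\vartheta\|^2=\kappa^2a$, for instance along the volatility of one asset, and a locally square integrable $\nu\in\cR^\perp$. Define the preference weight $\Lambda$ by
\[
d\Lambda_t=\Lambda_t\big(-\lambda a_t\,dt+(\vartheta_t-\eta_t+\nu_t)\cdot dW_t\big),\qquad\Lambda_0=1 .
\]
Let $v\ge0$ be continuous, increasing and strictly concave on $[0,\infty[$, with $v'(\infty)=0$. Let $\tilde v$ be its conjugate and $i=-\tilde v'$. The function $i$ is continuous and nonincreasing, with $i(0+)=\infty$ and $i(\infty)=0$. Pensioners value the supplement $c$ relative to the slack:
\[
V(t,c)=\Lambda_t\,a_t\,v(c/a_t),\qquad\text{with }V(t,\cdot)=0\text{ when }a_t=0 .
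\]
Assumption \ref{as:V} holds, with $\tilde V(t,y)=\Lambda_ta_t\tilde v(y/\Lambda_t)$ and $I(t,y)=a_t\,i(y/\Lambda_t)$.

We look for all consistent fund utilities of the form $U(t,x)=\Lambda_tu(x)$. Here $u\ge0$ is continuous on $[0,\infty[$ and of class $C^2$ on $]0,\infty[$, with $u'>0>u''$ and $u'(\infty)=0$. Assumption \ref{as:U} then holds. For $p>0$ and $\xi\ge0$, set
\[
\Psi(p)=m\int_0^\infty e^{-ms}\,i(pe^{-s})\,ds,\qquad
g_p(\xi)=\frac2{\kappa^2}\int_0^\xi e^{m(\xi-s)}\big(1-i(pe^{-s})\big)ds,\qquad f_p(\xi)=\int_0^\xi g_p(s)\,ds .
\]

\subsection{Consistency}

\begin{Theorem}\label{th:sep}
The pair $(\Lambda u,V)$ is locally consistent if and only if there is $p\in]0,\infty[$ with $\Psi(p)\le1$ such that
\begin{equation}\label{eq:u}
u(0)=\frac{p+\tilde v(p)}\lambda,\qquad u'(f_p(\xi))=pe^{-\xi}\quad\text{for all }\xi\ge0 .
\end{equation}
Each such $p$ defines exactly one $u$. These $p$ form a half-line $[p_*,\infty[$ with $p_*>0$ if $\int_0^1y^{m-1}i(y)\,dy<\infty$, and there are none otherwise.
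\end{Theorem}

\begin{proof}
We have $\beta=-\lambda a\Lambda u$ and $\gamma_x^\cR+U_x\eta=\Lambda u'\vartheta$. As $a$ is not a.e.\ zero, \eqref{HJB} is equivalent to
\begin{equation}\label{eq:ode}
\lambda u=u'+\tilde v(u')+\frac{\kappa^2}2\,\frac{(u')^2}{|u''|}\qquad\text{on }]0,\infty[ .
\end{equation}
Condition (B2) reads $i(u'(0))\le1$, and (B3) reads $(u')^2/|u''|\to0$ at $0$.

Suppose that the pair is locally consistent. By \eqref{eq:price}, $p=u'(0)$ is finite. Define $f$ by $u'(f(\xi))=y$, where $y=pe^{-\xi}$, and let $g=f'$. Then $g(\xi)=(u'/|u''|)(f(\xi))>0$ for $\xi>0$, and (B3) says that $g(0+)=0$. Equation \eqref{eq:ode} becomes
\begin{equation}\label{eq:dual}
\lambda u(f(\xi))=y+\tilde v(y)+\tfrac{\kappa^2}2\,y\,g(\xi).
\end{equation}
Letting $\xi\downarrow0$ gives the value of $u(0)$. The equation also shows that $g$ is of class $C^1$. Differentiating it in $\xi$ and dividing by $y$, we get
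\begin{equation}\label{eq:lin}
\tfrac{\kappa^2}2\,(g'-mg)=1-i(pe^{-\xi}).
\end{equation}
So $g=g_p$. Since $e^{-m\xi}g_p(\xi)$ is positive and tends to $2(1-\Psi(p))/(m\kappa^2)$, we have $\Psi(p)\le1$.

Conversely, let $\Psi(p)\le1$. The function $s\mapsto i(pe^{-s})$ is nondecreasing and unbounded, so $i(p)<\Psi(p)\le1$. Consequently $e^{-m\xi}g_p(\xi)$ first increases strictly from $0$, and eventually decreases strictly to a nonnegative limit, changing monotonicity once. Hence $g_p>0$ on $]0,\infty[$. Moreover
\[
g_p(\xi)\ge\frac2{\kappa^2}\int_\xi^\infty e^{m(\xi-s)}\big(i(pe^{-s})-1\big)ds\ge\frac{2\,(i(pe^{-\xi})-1)}{m\kappa^2}\longrightarrow\infty .
\]
So $f_p$ is an increasing bijection of $[0,\infty[$, and \eqref{eq:u} defines a function $u$ of the required class. Equation \eqref{eq:dual} holds at $\xi=0$, and its two sides have the same derivative by \eqref{eq:lin}. This gives \eqref{HJB}. Conditions (B2) and (B3) follow from $i(p)<1$ and $g_p(0)=0$, and Theorem \ref{th:main} applies.

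Finally, $\Psi(p)=mp^{-m}\int_0^py^{m-1}i(y)\,dy$. If the integral diverges, $\Psi\equiv\infty$. Otherwise $\Psi$ is continuous and nonincreasing, with $\Psi(0+)=\infty$ and $\Psi(\infty)=0$.
\end{proof}

Equation \eqref{eq:ode} is the HJB equation of the classical consumption problem with constant income and no borrowing, and its linearization by duality is well known \cite{HP,EKJ}. The weight $\Lambda$ transfers it to any viable floor. In the forward setting, no transversality condition selects a single value of $p$.

\begin{Remark}\label{rk:B3}
Let $\Psi(p)\le1$. Replace $g_p$ by $g_p+e^{m\xi}$, and add $\kappa^2p/(2\lambda)$ to $u(0)$. Then \eqref{eq:lin} and \eqref{eq:dual} still hold, and so do \eqref{HJB}, (B1) and (B2). But (B3) fails, so the pair is not locally consistent.
\end{Remark}

\subsection{Optimal policy}

\begin{Proposition}\label{prop:refl}
Let $\Psi(p)\le1$, let $u$ be given by \eqref{eq:u}, and start from $(0,x)$. Set
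\[
X_t=f_p^{-1}(x)+\int_0^t\vartheta_s\cdot(dW_s+\eta_sds)-\frac{m\kappa^2}2\int_0^ta_s\,ds,\qquad\xi_t=X_t+\sup_{s\le t}X_s^- .
\]
The optimal cushion and strategy are
\[
G^*_t=f_p(\xi_t),\qquad h_t=g_p(\xi_t)\,\vartheta_t,\qquad c_t=a_t\,i(pe^{-\xi_t}).
\]
If $a$, $\eta$ and $\nu$ are bounded, the optimal preference process is a true martingale.
\end{Proposition}

\begin{proof}
By \eqref{eq:feedback}, $h^*(t,f_p(\xi))=g_p(\xi)\vartheta_t$ and $c^*(t,f_p(\xi))=a_t\,i(pe^{-\xi})$. The process $\xi$ is $X$ reflected at $0$, and $f_p$ is of class $C^2$ on $[0,\infty[$. In It\^o's formula for $f_p(\xi_t)$, the reflection term vanishes because $g_p(0)=0$. By \eqref{eq:lin},
\[
df_p(\xi_t)=g_p(\xi_t)\,\vartheta_t\cdot(dW_t+\eta_tdt)+a_t\big(1-i(pe^{-\xi_t})\big)dt .
\]
This is \eqref{eq:loop}, so Theorem \ref{th:policy}(i) applies.

For the last claim, $u(f_p(\xi))\le u(0)+pf_p(\xi)$ and $v(i(y))\le\tilde v(1)+i(y)$. Also $f_p(\xi)\le2e^{m\xi}/(m\kappa)^2$ and $i(pe^{-\xi})\le e^{m\xi}\Psi(p)$. With bounded coefficients, $\sup_{t\le T}\Lambda_t$ and $\sup_{t\le T}e^{\xi_t}$ have moments of all orders. Hence $\sup_{t\le T}J_t$ is integrable.
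\end{proof}

Both constraints can bind. If $\int_0^\infty a_t\,dt=\infty$ and $\vartheta\cdot\eta\le m\kappa^2a/2$, then $\liminf_{t\to\infty}X_t=-\infty$, and the optimal fund returns to the floor at arbitrarily late dates. If $p>v'(0)$, pensioners receive exactly the guaranteed amount whenever $G^*_t\le f_p(\log(p/v'(0)))$.

\begin{Example}\label{ex:exp}
Take $v(c)=m(1-e^{-c/m})$, so that $i(y)=m\log^+(1/y)$. For $p=1$ we find $\Psi(1)=1$ and $f_1(\xi)=\xi^2/\kappa^2$. The resulting pair is locally consistent, with
\[
u'(x)=e^{-\kappa\sqrt x},\qquad h^*(t,x)=\frac2\kappa\sqrt x\;\vartheta_t,\qquad c^*(t,x)=m\kappa\,a_t\sqrt x .
\]
The optimal cushion is the square of the reflected process $\xi/\kappa$, and the feedback is not Lipschitz at the floor.
\end{Example}

\paragraph{Conclusion} For the regular utilities considered here, three boundary conditions are exactly what the HJB equation needs in order to give local consistency. They allow the sustainability constraint to bind, and they enlarge the class of possible floors from buffer funds to all viable It\^o floors. Two questions are left open: existence for a prescribed pensioners' utility outside the separable class, and the form of the boundary conditions when the marginal utility at the floor is discontinuous in time.

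\end{document}
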